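# Identity anonymization against subgraph counts

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Removing the names from a social network does not hide its members, because an individual can be recognized from the surrounding structure [1, 12]. Liu and Terzi [13], and Clarkson, Liu and Terzi [5], addressed the simplest form of this threat. They modify a graph so that every node has the same degree as at least $k-1$ others. They also noted the weakness of any such guarantee: once one statistic has been equalized, the adversary may turn to another.

The degree is the first member of a large family of statistics. An adversary may also count the triangles at a node, the paths that start there, or the copies of any other small rooted graph. These counts are much harder to anonymize than degrees:

- They take many more values. In a graph of maximum degree $D$, a pattern with $p$ nodes besides its root can have on the order of $D^p$ copies at a node, and anonymity requires exact equality.
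- They are coupled. An edge added to correct one count at one node can change many counts at every other node.
- There is no known analogue of the Erdős–Gallai theorem that tells us which vectors of counts belong to a graph.

This paper studies the following question: *Can a graph be made anonymous with respect to all small subgraph counts at once, while changing only a vanishing fraction of it?*

Fix $h\ge1$ and $k\ge2$, and consider patterns with at most $h$ nodes besides the root. Let the input have $n\ge k$ nodes and maximum degree at most $D\le n$. The trivial solutions, deleting every edge or publishing $k$ disjoint copies, cost $\Theta(nD)$ edges in the worst case. We prove the following, where $c>0$ depends only on $h$.

1. Every such graph becomes $k$-anonymous for all these counts after the addition of $O(n^{1-c}D)$ edges and $O(n\log n)$ dummy nodes. The input remains an induced subgraph (Theorem 1).
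2. For counts inside the ego network, which include the degree, the triangles and the cliques at a node, no dummy nodes are needed. It suffices to add and delete $O(n^{1-c}D)$ edges (Theorem 2).
3. For $h\ge2$ the cost is $\Omega(n^{1-c'}D)$ in the worst case, provided that $D$ exceeds a constant multiple of $n^{c'}$. Both $c$ and $c'$ are $2^{-(1/2+o(1))h^2}$, and for ego networks they differ by a factor $20h^2$ (Theorem 3).
4. If $h$ grows with $n$, the costs in 1 and 2 remain $o(nD)$ up to $h=\frac12\sqrt{\log\log n}$. Once $h$ is a large multiple of $\log\log n$, the worst-case cost is $\Omega(nD)$ for every $D$ above a constant multiple of $\log n$ (Proposition 2 and Theorem 4).

For fixed $h$ and $k$ our algorithms are deterministic and run in polynomial time. The results are asymptotic. As in [5], anonymity is a property of the statistics of the published graph, and we make no attempt to conceal the structure that we add.

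## 2 Related work

Degree anonymity was introduced in [13] and extended in [5]. The approach there is to anonymize the degree sequence first and then construct a graph that realizes it. We follow the same plan. Minimizing the number of added edges is NP-hard [11], and the deletion variants are hard to approximate [2]. Chester *et al.* [4] obtain degree anonymity by attaching dummy nodes to an unchanged graph, which is the operation allowed in Theorem 1.

Stronger adversaries may know iterated degree information [12] or the isomorphism type of a neighborhood [19]. Zou *et al.* [20] and Wu *et al.* [18] protect against all structural knowledge by creating automorphisms, in [18] by copying nodes. We use such copying for a few exceptional nodes. De Jong, van der Loo and Takes compare these models [6] and give heuristics for several of them [7]. Their COUNT measure at distance one consists of the degree and the number of triangles. We are not aware of an earlier worst-case bound of $o(nD)$ even for this pair of statistics.

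Vectors of rooted subgraph counts are also known as graphlet degrees [15], and their realizability is discussed by Hartman *et al.* [10]. Gishboliner [9] bounds the number of edits needed to reach a nearby realizable degree sequence. Schein [17] studies the exact realization of global counts of subgraphs with up to three nodes. In our problem, counts have to be realized at all nodes simultaneously.

Our basic gadget is the parity construction of Cai, Fürer and Immerman [3], in the form whose homomorphism counts were analyzed by Roberson [16]. Large copies of it are too expensive to give to each node. What is new here is a way of sharing them at every scale, with so little interference that the counts can be corrected exactly. The proof of Theorem 3 adapts the Jacobian argument of Erdős, Lovász and Spencer [8].

## 3 Problem definition

All graphs are simple, and $\log$ has base 2. A *pattern* is a connected graph with a distinguished node, its *root*. Its *order* is the number of its other nodes. In an *ego pattern* the root is adjacent to every other node.

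**Definition 1** *The $h$-signature of a node $v$ lists, for every pattern of order at most $h$, the number of its induced copies rooted at $v$. The ego $h$-signature lists these numbers for the ego patterns only.*

The *ego network* of $v$ is the subgraph induced by its neighbors. Thus the ego $h$-signature counts all induced subgraphs of the ego network with at most $h$ nodes. For example, the 1-signature is the degree, and the ego 2-signature determines the clustering coefficient.

**Definition 2** *A graph is $k$-anonymous for a signature if every node shares that signature with at least $k-1$ other nodes.*

**Problem 1 (Count Anonymization)** *Given $G(V,E)$, find a graph $\widehat G(\widehat V,\widehat E)$ with $\widehat V\supseteq V$ that is $k$-anonymous for the chosen signature and has small cost*
$$\Delta(\widehat G,G):=|\widehat E\setminus E|+|E\setminus\widehat E|.$$

The nodes of $V$ are *real* and the others are *dummy*. The model of [5] is the case $\widehat V=V$.

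Two nodes are *twins* if they have the same neighbors. An automorphism exchanges them, so they have the same signature.

### 3.1 Reduction to homomorphism counts

Let $x_P(v)$ be the number of homomorphisms from a pattern $P$ to the current graph that send the root to $v$. Call a pattern of positive order *primitive* if it stays connected when its root is removed. Let $\mathcal P$ be the set of primitive patterns of order at most $h$, up to isomorphism, and let $q=|\mathcal P|$. When we work with the ego signature, $\mathcal P$ contains only ego patterns, so $q$ is the number of connected graphs with at most $h$ nodes. In both cases $q=2^{(1/2+o(1))h^2}$ and $q\le2^{h^2}$.

**Proposition 1** *Two nodes have the same signature if and only if they agree on $x_P$ for all $P\in\mathcal P$.*

**Proof.** The numbers of homomorphisms, injective homomorphisms and induced copies of patterns of order at most $h$ determine one another by inclusion–exclusion [14, Chapter 5]. These relations only identify nonadjacent nodes or add edges, so they stay within the ego patterns as well. Finally, $x_P(v)$ is a product of counts of primitive patterns, one for each component of $P$ minus its root. $\square$

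The orders of patterns $P$ and $Q$ are always denoted by $p$ and $p'$. Unless we say otherwise, constants depend only on $h$ and $k$. We assume that $n$ is large, since the trivial solutions cover bounded $n$.

## 4 Overview of the Approach

Let $G$ have at most $n$ nodes and maximum degree at most $D$, where $1\le D\le n$. We first attach to $G$ a collection of gadgets, called *switches*, that does not depend on the edges of $G$. We then proceed in two steps:

1. We divide the real nodes into a few groups with similar counts, and give the nodes of each group a common target.
2. We operate the switches until the counts equal their targets. Each round halves the largest error.

The nodes of the switches are anonymous throughout, because each has at least $k-1$ twins. Groups with fewer than $k$ members are treated separately.

We use the parameters
$$\rho:=n^{-1/(9h^2q)},\qquad \delta:=\rho^{2h},\qquad L:=\lceil\rho D\rceil,$$
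and the constants
$$K:=k^h\,h!\,2^{h^2},\qquad M_p:=K^{h+1-p}\quad(1\le p\le h+1),\qquad M:=M_1 .$$
The switches can change the count of a pattern of order $p$ only in multiples of $M_p$. The groups must therefore respect residues as well as magnitudes.

## 5 Signature Anonymization

In this section $H$ is a graph of maximum degree at most $2D$, so that $x_P(v)\le(2D)^p$.

**Lemma 1** *Any set of nodes of $H$ can be divided into $O(\delta^{-q})$ groups such that, for all $P\in\mathcal P$ and all $u,v$ in the same group, $x_P(u)-x_P(v)$ is a multiple of $M$ of absolute value at most $\delta D^p/2$.*

**Proof.** Group the nodes by the values of $\lfloor 2x_P(v)/(\delta D^p)\rfloor$ and $x_P(v)\bmod M$ for all $P\in\mathcal P$. $\square$

We have two ways of protecting a small group. The first is suited to large $D$. To *clone* a set of nodes, replace each by $M+1$ nonadjacent copies, one of which is the original, and join copies of adjacent nodes. Since $M\ge k$, all these copies are $k$-anonymous.

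**Lemma 2** *Suppose that cloning creates $t$ new nodes and leaves the maximum degree at most $2D$. Then each count $x_P(v)$ at an old node changes by a multiple of $M$, and by at most $pt(2D)^{p-1}$.*

**Proof.** The number of lifts of an old homomorphism is a power of $M+1$, which gives the first claim. A new homomorphism sends one of the $p$ non-root nodes to one of the $t$ new nodes. Along a spanning tree of $P$, each of the others has at most $2D$ possible images. $\square$

The second way is suited to small $D$.

**Lemma 3** *Suppose that the nodes of $H$ that are not $k$-anonymous have at most $s$ distinct signatures. Then $H$ can be made $k$-anonymous by adding new components with $O(sD^h)$ nodes and $O(sD^{h+1})$ edges in total.*

**Proof.** For each such signature pick a node $v$ that has it. Add $k$ disjoint copies of the subgraph induced by the nodes within distance $h$ of $v$. The copies of $v$ have the signature of $v$, and every new node has $k-1$ counterparts in the other copies. $\square$

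## 6 Graph Construction

The switches are needed only when $D\ge1/\delta$. We assume this inequality in Sections 6.1–6.3.

### 6.1 Basics on Parity Gadgets

Let $P\in\mathcal P$. Number its nodes $0,1,\dots,p$ so that $0$ is the root, $1$ is adjacent to $0$, and each $a\ge2$ has a neighbor in $\{1,\dots,a-1\}$. This is possible because $P$ is primitive. For $a\ge1$, let $Z_a$ be the set of 0/1-vectors of even sum indexed by the edges of $P$ at $a$.

A *cell* of type $a$ and multiplicity $m$ is an independent set of dummy nodes containing $m$ nodes with each label $z\in Z_a$. Real nodes have type $0$ and the all-zero label. An *object* is a cell, or a real node together with its clones if it has any.

Let $e=ab$ be an edge of $P$. A *link along $e$* between objects of types $a$ and $b$ joins the nodes whose labels satisfy $z_e=z'_e$. If the link is *flipped*, it joins those with $z_e\ne z'_e$ instead. Each cell belongs to one pattern, and all its edges come from links. Hence nodes of a cell with the same label are twins.

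We now expand $x_Q(w)$, for a pattern $Q$ and a real node $w$. A *placement* $\psi$ maps the nodes of $Q$ to objects, with the root at $w$, so that every edge lands on a link or on an edge of $G$. Let $E_\psi$ be the set of edges that land on links. Let $|\psi|$ be the product, over the non-root nodes of $Q$, of the sizes of their objects.

A *term* is a pair $(\psi,U)$ with $U\subseteq E_\psi$ and the following property. For each node $u$ placed in a cell, say of type $a$, count the edges of $U$ at $u$ that lie along $e$, separately for each edge $e$ at $a$. These counts must be all even or all odd. In the latter case $u$ is *active*. Then
$$x_Q(w)=\sum_{\text{terms }(\psi,U)}(-1)^{s(\psi,U)}\,2^{-|E_\psi|}\,|\psi|,\tag{1}$$
where $s(\psi,U)$ is the number of edges of $U$ on flipped links.

To verify (1), write the adjacency indicator of a link as $\frac12\big(1\pm(-1)^{z_e+z'_e}\big)$. Expand the product over $E_\psi$, and sum over the labels. The average of $(-1)^{\langle y,z\rangle}$ over $z\in Z_a$ is $1$ if $y$ is the all-zero or all-one vector, and $0$ otherwise. This leaves exactly the stated terms.

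In a given term, call a link *odd* if it carries an odd number of edges of $U$. Call a cell *odd* if it holds an odd number of active nodes. Summing over the nodes placed in a cell gives the following.

**Observation 1** *Consider a cell of type $a$ and any edge $e$ at $a$. The cell is odd if and only if it has an odd number of odd links along $e$.*

### 6.2 Switches and banks

Split the real nodes into $R:=\lfloor\rho^{-1/2}\rfloor$ *blocks* of at most $\lceil n/R\rceil$ nodes. Split each block into as few *batches* of at most $\sqrt\rho D$ nodes as possible. Split each batch into as few *teams* of at most $\rho^hD$ nodes as possible. There are $O(n/(\sqrt\rho D))$ batches, each with $O(\sqrt\rho/\rho^h)$ teams. The blocks matter only in Section 6.5.

**Definition 3** *A shape is a triple $(P,j,m)$ with $P\in\mathcal P$, $1\le j\le p$ and $m\ge k$, such that $m\le M\rho^{h+1}D$ if $j=1$, and $m\le ML$ if $j\ge2$.*

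A *switch* of this shape consists of a real node, its *owner*, and one cell of each type $1,\dots,p$, linked along all edges of $P$. A *bank* gives every real node one switch of the same shape. Its cells are arranged as follows.

- The cells of types $1,\dots,j-1$ have multiplicity $k$ and are *private* to the owner.
- The cell of type $j$, the *pivot*, has multiplicity $m$. It is shared by the owner's team if $j=1$, and by the owner's batch otherwise.
- The cells of types $j+1,\dots,p$, the *bulk* cells, have multiplicity $L$ and are shared by the owner's batch.

A link between two shared cells is created only once. Different banks have disjoint cells.

Fix an edge of $P$ from $j$ to a smaller node, which is the root if $j=1$ and a non-root node otherwise. The link of a switch along this edge is its *control link*, and it belongs to no other switch. Only control links are ever flipped. To *toggle* a switch is to change the state of its control link.

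The *step* of a shape is
$$\tau:=\kappa_P\,k^{j-1}\,m\,L^{p-j},\qquad \kappa_P:=|\mathrm{Aut}(P)|\,2^{|E(P)|-r-p+1}.$$
Here $r$ is the degree of the root, and automorphisms fix the root. Since $P$ is primitive, $\kappa_P$ is an integer. Moreover, $\kappa_Pk^p$ divides $K$.

Let $H^+$ be the graph obtained from the current graph by replacing every link with a complete bipartite graph.

**Size of a bank.** The following bounds hold even in $H^+$. The shared cells of one batch contain $O(\rho D)$ nodes. So a bank has $O(\sqrt\rho\,n)$ shared nodes and $O(n)$ private nodes, all of degree $O(\sqrt\rho D)$. Each real or private node has $O(\rho D)$ neighbors in the bank, and each shared node has $O(\rho D)$ shared neighbors. Hence a bank has $O(\rho nD)$ edges.

The next lemma is the core of the construction. A toggle changes the owner's count of $P$ by one step. Even if all owners toggle together, their other effects on patterns of order at most $p$ are much smaller, once counts are scaled by the appropriate power of $D$.

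**Lemma 4** *There is a constant $C$ with the following property. Suppose that $H^+$ has maximum degree at most $2D$. In one bank of shape $(P,j,m)$, toggle the switches of a set $W$ of owners, starting from any state of the control links. Let $X$ be the resulting change in $x_Q(w)$, where $Q\in\mathcal P$ and $w$ is real.*

*If $Q=P$ and $w\in W$, let $X_0=-\tau$ when the control link of $w$ becomes flipped, and $X_0=\tau$ when it becomes unflipped. Otherwise let $X_0=0$. Then:*

*(a) $X$ is a multiple of $m$.*

*(b) $|X|\le C\tau D^{p'-p}$.*

*(c) If $p'\le p$, then $|X-X_0|\le C\rho\,\tau D^{p'-p}$.*

*(d) If $p'\le p$ and $j=p$, then $X=X_0$.*

**Proof.** Only placements that use a pivot of this bank are affected. The number of homomorphisms with such a placement is a multiple of $m$ in every state. This proves (a).

Consider a term of (1). Call an owner *odd* if its control link in this bank is odd. The term can change sign only if some owner in $W$ is odd.

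A private cell has exactly one link along each edge at its type. By Observation 1, it is odd exactly when any one of its links is odd. The private types induce a connected subgraph of $P$. Thus the private cells of an owner are all odd if the owner is odd, and none is odd otherwise. In particular, the link of an odd owner along the edge $01$ is odd. It follows that the placement uses every odd owner, all its private cells, and its pivot.

Call a term *simple* if some odd owner $v\in W$ is the only odd owner in its batch. Call the other terms with an odd owner in $W$ *mixed*. A mixed term has two odd owners in one batch.

*Simple terms use a whole switch.* Apply Observation 1 along the control edge. It shows that the pivot of $v$ is odd, and that no other pivot of the batch is odd. So for each type $a\le j$, the only odd cell of that type in the batch is the one in the switch of $v$.

We extend this to $a>j$ by induction. Choose a neighbor $b\in\{1,\dots,a-1\}$ of $a$. Every cell of type $b$ in the batch has exactly one link along $ba$, and that link goes to the bulk cell of type $a$. Exactly one of these links is odd, so the bulk cell is odd. Hence the placement uses $v$ and all $p$ cells of its switch.

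Suppose now that $p'\le p$. Then $p'=p$ and $w=v$, and $\psi$ is a bijection onto the objects of the switch. All its cells are odd, so every edge of $P$ is covered by an edge of $U$. Therefore $Q=P$, the placement comes from an automorphism of $P$, and $U=E(P)$. Conversely, if $Q=P$ and $w\in W$, each automorphism gives such a simple term. Since $\prod_a|Z_a|=2^{2|E(P)|-r-p}$, these terms sum to $\tau/2$ when the control link of $w$ is unflipped, and to $-\tau/2$ when it is flipped. So for $p'\le p$ the simple terms change by exactly $X_0$.

If $j=p$, a mixed term uses two real nodes and at least $p$ cells. This requires $p'>p$, and (d) follows.

*Counting the terms.* A placement has a bounded number of terms. It therefore suffices to count the homomorphisms into $H^+$ whose placements have a simple term, or a mixed term. We choose the images of the nodes of $Q$ one at a time. A constant factor accounts for which nodes of $Q$ play the roles below.

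The *domain* of a batch consists of its owners, their clones, and the cells of their switches in this bank. Take a shortest path in $Q$ from the root to a node placed in the domain of the batch in question. Cells are linked only within their domain, so the path ends at an owner $w'$. Choose the images along this path, with at most $2D$ choices each. This determines the batch.

Next choose the odd owner $v$. If $v=w'$, this needs no further node of $Q$. Otherwise it takes one node, with $O(D)$ choices. The cells of $v$ are now determined, and a node placed in one of them has as many choices as that cell has nodes. All remaining nodes can be ordered so that each has a neighbor already chosen, which leaves at most $2D$ choices for each.

Simple terms use all $p$ cells of $v$. Their absolute values therefore sum to
$$O\big(k^{j-1}mL^{p-j}D^{p'-p}\big)=O\big(\tau D^{p'-p}\big).$$

In a mixed term, name the two odd owners $v$ and $v'$ so that $v'\ne w'$. We use only the first $j$ cells of $v$, but we save on $v'$:

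- If $j=1$ and $v'$ is in the team of $v$, the node at $v'$ has $O(\rho^hD)$ choices.
- If $j=1$ and $v'$ is in another team, the two nodes at $v'$ and in its pivot have $O(Dm)=O(\rho^hD^2)$ choices together.
- If $j\ge2$, the two nodes at $v'$ and in its private cell of type $1$ have $O(D)=O(\rho^hD^2)$ choices together.

In each case we save a factor $\rho^h$. The absolute values of the mixed terms thus sum to
$$O\big(\rho^hk^{j-1}mD^{p'-j}\big)=O\big(\rho^{\,h-(p-j)}\tau D^{p'-p}\big)=O\big(\rho\,\tau D^{p'-p}\big),$$
where we used $L\ge\rho D$ and $p-j\le h-1$. This proves (b) and (c). $\square$

### 6.3 The `Tune` algorithm

The algorithm has one round for each scale $\sigma=\delta,\delta/2,\delta/4,\dots$ with $\sigma\ge D^{-h}$. For every scale $\sigma$ and every $P\in\mathcal P$, put $y:=\sigma D^p/4$ and choose a shape as follows.

- *Coarse case, $y\ge\kappa_Pk^{p-1}M$.* Let $j$ be the least index with $\kappa_Pk^{j-1}ML^{p-j}\le y$. Let $m$ be the largest multiple of $M$ for which $\tau\le y$, so that $y/2\le\tau\le y$. If $j=1$, then $m\le\delta D^p/L^{p-1}\le\rho^{h+1}D$. If $j\ge2$, the minimality of $j$ gives $m\le ML$.
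- *Exact case, $y<\kappa_Pk^{p-1}M$.* Let $j=p$ and $m=M_p/(\kappa_Pk^{p-1})$, so that $\tau=M_p$. Here $m\le M$, and $m$ is a multiple of $kM_{p+1}$.

In both cases Definition 3 is satisfied and $\tau\ge y/M$.

Let $J:=\lceil4M(1+2C)^q\rceil$. For each pair $(\sigma,P)$ we install $2J$ banks of the chosen shape. In $J$ *lowering* banks all control links start unflipped. In $J$ *raising* banks they all start flipped.

There are $O(\log n)$ banks in total. They add $O(\rho D\log n)$ to the degree of a real node, so $H^+$ has maximum degree at most $(1+o(1))D$. This remains true if $o(D)$ clones are added afterwards, and so Lemma 4 applies.

Suppose that some real nodes $v$ are now given integer targets $t_P(v)$. We call $x_P(v)-t_P(v)$ an *error*, and $|x_P(v)-t_P(v)|/D^p$ a *scaled error*.

**Algorithm 1** The `Tune` algorithm.

```
Input:  The graph with all banks installed, and the targets.
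Output: A graph in which every target is met.
1: for each scale σ, in decreasing order, do
2:   for each pattern P, by nondecreasing order, do
3:     τ ← the step of the shape chosen for (σ, P)
4:     record e(v) ← x_P(v) − t_P(v) for all v with targets
5:     for each such v do
6:       toggle the switch of v in the first ⌊|e(v)|/τ⌋
         lowering banks of (σ, P) if e(v) > 0,
         or in that many raising banks if e(v) < 0
```

**Lemma 5** *If initially all errors are multiples of $M$ and all scaled errors are at most $\delta$, then `Tune` meets every target.*

**Proof.** First, the errors for a pattern of order $p'$ always remain multiples of $M_{p'}$. A bank of the coarse case changes all counts by multiples of $M$, by Lemma 4(a). Consider a bank of the exact case for $P$. By (d), it leaves the counts of order below $p$ unchanged, and changes those of order $p$ by $0$ or $\pm M_p$. By (a), it changes the counts of higher order by multiples of $M_{p+1}$.

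Next, suppose that all scaled errors are at most $\sigma$ when round $\sigma$ begins. We show that they are at most $\sigma/2$ when it ends. Let $\varepsilon_i$ be the largest scaled error, over all patterns, just before the $i$-th pattern $P$ is processed. Assume inductively that $\varepsilon_i\le(1+2C)^{i-1}\sigma$. The number of banks needed in each direction is at most
$$\varepsilon_iD^p/\tau\le(1+2C)^q\cdot4y/\tau\le J,$$
so there are enough.

Apply Lemma 4 to these banks one after another. By (b), no scaled error grows by more than $2C\varepsilon_i$, which completes the induction. By (c), the scaled counts of order at most $p$ deviate from their intended changes $X_0$ by at most $2C\rho\varepsilon_i$ in total.

The intended changes leave errors for $P$ of absolute value less than $\tau$. In the coarse case $\tau\le\sigma D^p/4$. In the exact case they leave no error, because the errors were multiples of $\tau=M_p$. Every later pattern in the round has order at least $p$, and its intended effect on the count of $P$ is zero. So at the end of the round the scaled errors for $P$ are at most
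$$\sigma/4+2qC\rho(1+2C)^q\sigma\le\sigma/2 .$$

After the last round all scaled errors are below $D^{-h}$. The errors are integers, so they are zero. $\square$

### 6.4 The overall algorithm

We distinguish three ranges of $D$.

*Case 1: $D<1/\delta$.* Install no banks. By Proposition 1 there are $O(\delta^{-hq})$ signatures in $G$. Apply Lemma 3.

*Case 2: $1/\delta\le D\le\delta^{-q-2}$.* Install the banks, and then group the real nodes by Lemma 1. Let the target of each group be the counts of one of its members, and run `Tune`. The real nodes now have $O(\delta^{-q})$ signatures, and each node of a cell has at least $k-1$ twins. Apply Lemma 3.

In both cases Lemma 3 adds $O(\delta^{-4hq})=O(n^{8/9})=O(\rho n)$ nodes and $O(\rho nD)$ edges.

*Case 3: $D>\delta^{-q-2}$.* Install the banks, and choose groups and targets as in Case 2. Clone all nodes in groups with fewer than $k$ members, and drop their targets. This creates $O(\delta^{-q})=O(\delta^2D)$ nodes. By Lemmas 1 and 2, the remaining errors satisfy the hypothesis of Lemma 5. After `Tune`, every node either has $k-1$ twins or belongs to a group of at least $k$ nodes with equal counts.

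The banks contribute $O(n\log n)$ nodes and $O(\rho nD\log n)$ edges. No adjacency between real nodes has changed.

**Running time.** The counts are computed $O(\log n)$ times, on a graph with $O(n\log n)$ nodes. Exhaustive enumeration does this in time $n^{O(h)}$.

This establishes our main result.

**Theorem 1** *Fix $h\ge1$ and $k\ge2$. Let $q$ be the number of primitive patterns of order at most $h$, and let $c=1/(10h^2q)$. Every graph $G$ with $n$ nodes and maximum degree at most $D$, where $1\le D\le n$, is an induced subgraph of a graph $\widehat G$ that is $k$-anonymous for the $h$-signature and satisfies*
$$\Delta(\widehat G,G)=O(n^{1-c}D).$$
*The graph $\widehat G$ has $O(n\log n)$ dummy nodes and can be computed in deterministic polynomial time.*

### 6.5 Restriction to the original node set

We now require $\widehat V=V$, and take $\mathcal P$ to be the primitive ego patterns. A few nodes of $G$ will lose their edges and play the part of the dummy nodes. The obstacle is that the private cells are too numerous. However, a node sees only the edges among its own neighbors, and this lets us merge private cells without changing any real node's ego network.

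Set aside a set $Y$ of $O(\sqrt\rho\,n\log n)$ nodes, with a sufficiently large constant, and delete their edges. Only the nodes of $V\setminus Y$ now count as real. In Case 1 the dummy nodes already fit into $Y$, so assume that $D\ge1/\delta$.

The private cells of an owner, over all banks, consist of $S=O(\log n)$ classes of $k$ twins. Number these classes $1,\dots,S$ in the same way for every owner. Take a prime $N$ between $\lceil n/R\rceil$ and $2\lceil n/R\rceil$, so that $N>\max\{R,S\}$. Give each real node $v$ a distinct address $(a_v,b_v)$, where $a_v\in\mathbb Z_N$ and $b_v\in\{0,\dots,R-1\}$ is its block. Define
$$f_\ell(v):=a_v+\ell\,b_v\bmod N\qquad(1\le\ell\le S).$$
Two distinct real nodes *collide* if they agree on some $f_\ell$. Colliding nodes lie in different blocks, and they agree for only one value of $\ell$.

Delete all edges between colliding nodes. There are at most $nRS=O(\sqrt\rho\,nD\log n)$ of them. Run the algorithm of Section 6.4 with these blocks. Then, for each $\ell$, merge the $\ell$-th classes of all owners with the same value of $f_\ell$ into a single class of $k$ twins, which inherits all their adjacencies. The components added by Lemma 3 are left as they are.

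**Lemma 6** *Merging preserves the ego network of every real node $v$.*

**Proof.** The neighbors of $v$ are real nodes, clones, its own private nodes, and shared nodes of its batch. No two of them are merged, and their images are the new neighbors of $v$.

An additional edge between two of these images would come from an edge $zz'$, where $z$ lies in the $\ell$-th class of an owner $v'\ne v$ with $f_\ell(v')=f_\ell(v)$. There are three possibilities for $z'$.

- It is $v'$ or a clone of $v'$. These are not adjacent to $v$, since $v$ and $v'$ collide.
- It is a shared node of the batch of $v'$. This is not adjacent to $v$, which lies in another block.
- It lies in the $\ell'$-th class of $v'$ for some $\ell'\ne\ell$. Its image is not adjacent to $v$, since $f_{\ell'}(v')\ne f_{\ell'}(v)$.

So there is no additional edge. $\square$

Classes of twins remain classes of twins, so the merged graph is still $k$-anonymous for the ego signature. It has at most $kSN+O(\sqrt\rho\,n\log n)=O(\sqrt\rho\,n\log n)$ dummy nodes. Place them on $Y$, leaving at least $k$ nodes of $Y$ isolated. The total cost is $O(\sqrt\rho\,nD\log n)$.

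Case 1 involves no merging, so in that range the argument applies to the full signature as well. We obtain the following.

**Theorem 2** *Fix $h\ge1$ and $k\ge2$. Let $q$ be the number of connected graphs with at most $h$ nodes, and let $c=1/(20h^2q)$. Every graph with $n\ge k$ nodes and maximum degree at most $D$, where $1\le D\le n$, can be made $k$-anonymous for the ego $h$-signature, on its own node set, by $O(n^{1-c}D)$ edge additions and deletions. These can be found in deterministic polynomial time.*

*With $q$ as in Theorem 1, the same holds for the full $h$-signature when $D<n^{2/(9hq)}$.*

For a graph with very uneven degrees, one can first delete the edges at nodes of degree above $n^{c/2}|E|/n$. The remaining cost for the ego signature is then $O(n^{-c/2}|E|)$. Thus the total is $o(|E|)$ whenever those nodes meet $o(|E|)$ edges. Some such condition is necessary, since a star needs $\Omega(|E|)$ changes even for degree anonymity.

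## 7 Lower Bounds

The lower bounds are proved for the ego signature with $k=2$, and they allow any number of dummy nodes. They therefore apply in the settings of both Theorem 1 and Theorem 2.

### 7.1 Probe graphs

Let $F$ be a graph with $T$ nodes, where $5T\le D\le n$. Put $s:=\lfloor D/(5T)\rfloor$ and $A:=Ts$, so that $D/10\le A\le D/5$. An *anchor* is obtained from $F$ by replacing each node with a *part* of $s$ twins.

Take $\lfloor n/(5A)\rfloor$ disjoint anchors, and give each of them $4A$ further nodes, called *probes*. Each probe is joined to at least $A/2$ nodes of its anchor, to be specified later, and to nothing else. Add isolated nodes to reach $n$ nodes. The resulting graph $G$ has maximum degree at most $D$, and it has $n_0\ge2n/5$ probes.

Given $\widehat G$, call a pair of nodes *edited* if it is an edge in exactly one of $G$ and $\widehat G$. A probe is *$\eta$-intact* if it lies in at most $\eta A$ edited pairs, and at most $\eta A^2$ edited pairs lie inside its anchor.

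**Lemma 7** *Let $0<\eta\le1/4$. If $\widehat G$ is 2-anonymous for the ego $h$-signature and $\Delta(\widehat G,G)\le\eta n_0A/100$, then two $\eta$-intact probes have the same ego $h$-signature.*

**Proof.** Write $\Delta$ for the cost. The number of probes that are not intact is at most
$$\frac{2\Delta}{\eta A}+4A\cdot\frac{\Delta}{\eta A^2}\le0.06\,n_0 .$$
An intact probe has degree at least $A/4$ in $\widehat G$. At most $8\Delta/A\le0.02\,n_0$ dummy or originally isolated nodes reach this degree. There are $n_0/4$ anchor nodes.

So at most $0.33\,n_0$ nodes other than intact probes can share a signature with an intact probe. There are at least $0.94\,n_0$ intact probes, so their signatures cannot all be distinct. $\square$

### 7.2 Patterns of bounded order

Let $F_1,\dots,F_q$ be the connected graphs with at most $h$ nodes, ordered by number of nodes and then by number of edges. Let $F_i$ have $p_i$ nodes, and let $F$ be their disjoint union.

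The matrix $[\hom(F_i,F_j)]$ of homomorphism numbers is nonsingular [14, Chapter 5]. Indeed, factoring each homomorphism through its image expresses this matrix as a product of two triangular matrices with positive diagonals.

Give each probe a vector $y\in[1/2,1]^q$ with $sy$ integral. Join the probe to $sy_j$ nodes in each part that comes from $F_j$. The number of homomorphisms from $F_i$ to its ego network, divided by $s^{p_i}$, is
$$\Phi_i(y):=\sum_j\hom(F_i,F_j)\,y_j^{p_i}.$$
The Jacobian of $\Phi$ at $(1,\dots,1)$ is $[p_i\hom(F_i,F_j)]$, which is nonsingular. Hence there is a constant $0<\varepsilon\le1/2$ such that
$$\|\Phi(y)-\Phi(y')\|_\infty=\Omega\big(\|y-y'\|_\infty\big)\qquad\text{for all }y,y'\in[1-\varepsilon,1]^q.$$

If $D$ exceeds a large enough constant multiple of $n^{1/q}$, we can give the probes distinct points of a grid in this cube with spacing $\Omega(n^{-1/q})$. For an $\eta$-intact probe, each scaled count changes by $O(\eta)$ from $G$ to $\widehat G$. If $\eta$ is a small enough constant multiple of $n^{-1/q}$, the intact probes therefore keep distinct signatures. Lemma 7 now gives the following.

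**Theorem 3** *Fix $h\ge2$, and let $q$ be the number of connected graphs with at most $h$ nodes. There is a constant $C_1$ such that, for $C_1n^{1/q}\le D\le n$, some graph with $n$ nodes and maximum degree at most $D$ requires cost $\Omega(n^{1-1/q}D)$ to become 2-anonymous for the ego $h$-signature, even with dummy nodes.*

### 7.3 Patterns of growing order

We first record how the upper bounds depend on $h$, for fixed $k$. The constant $M$ is $2^{O(h^3)}$. The constant $C$ of Lemma 4 is $2^{h^{O(1)}}$, since it accounts only for subsets of edges, roles of nodes, labels, and $O(h)$ factors of size $O(M)$. Consequently $J$, and every other factor hidden in Sections 5 and 6, is at most $2^{qh^{O(1)}}$. The assumption that $n$ is large is satisfied as soon as $\rho^{-1/2}/\log n$ exceeds a quantity of this form.

If $h\le\frac12\sqrt{\log\log n}$, then $q\le(\log n)^{1/4}$. The hidden factors are then at most $2^{(\log n)^{1/4+o(1)}}$, whereas $1/\rho\ge2^{(\log n)^{3/4-o(1)}}$. This proves the following.

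**Proposition 2** *For fixed $k$ and $h\le\frac12\sqrt{\log\log n}$, the constructions of Theorems 1 and 2 have cost $o(nD)$.*

We now show that patterns of order $O(\log\log n)$ already force the trivial cost. In the rest of this section all constants are absolute. Let
$$T:=2\lceil100\ln n\rceil,\qquad \ell:=\lceil32\ln T\rceil+2,\qquad h:=6\ell.$$
We need two combinatorial objects.

- A graph $F$ on $T$ nodes such that, for any $2\ell$ distinct nodes $a_1,\dots,a_\ell,b_1,\dots,b_\ell$, the pairs $a_ia_j$ and $b_ib_j$ differ in adjacency for more than $\frac14\binom\ell2$ choices of $i<j$. By Hoeffding's inequality, a uniformly random graph fails with probability at most $T^{2\ell}e^{-\binom\ell2/8}<1$.
- A set $S_v$ of $T/2$ nodes of $F$ for each probe $v$, such that $|S_u\setminus S_v|\ge T/5$ whenever $u\ne v$. Independent random sets fail with probability at most $n(n-1)e^{-T/100}<1$.

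Join the probe $v$ to all nodes in the parts indexed by $S_v$. Let $\eta$ be a small constant, and suppose that two $\eta$-intact probes $u$ and $v$ have the same ego $h$-signature in $\widehat G$.

Then we can couple a uniformly random sequence $u_1,\dots,u_h$ of distinct neighbors of $u$ in $\widehat G$ with such a sequence $v_1,\dots,v_h$ for $v$, so that
$$u_iu_j\in\widehat E\iff v_iv_j\in\widehat E\qquad\text{for all }i,j.\tag{2}$$
If $u_i$ was a neighbor of $u$ in $G$, let $a_i\in S_u$ be the index of its part. Define $b_i\in S_v$ from $v_i$ in the same way. Call $i$ *good* if $a_i$ and $b_i$ are both defined, $a_i\notin S_v$, no other $a_j$ equals $a_i$, and no other $b_j$ equals $b_i$.

Both probes have degree at least $A/4$ in $\widehat G$. For large $n$, each index is therefore good with probability at least
$$\frac{1/5-\eta}{1/2+\eta}-4\eta-\frac{8h}{T}\ge\frac13 .$$
It follows that, with probability at least $1/5$, there are at least $h/6=\ell$ good indices.

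Call a pair $i<j$ *spoiled* if $u_iu_j$ is an edited pair inside the anchor of $u$, or $v_iv_j$ is one inside the anchor of $v$. The expected number of spoiled pairs is $O(\eta h^2)$. For small enough $\eta$, Markov's inequality shows that there are at most $\frac14\binom\ell2$ of them with probability at least $9/10$.

Hence some outcome has both properties. Take $\ell$ good indices in it. Their $a_i$ and $b_i$ are $2\ell$ distinct nodes of $F$. By (2), $a_ia_j$ and $b_ib_j$ can differ in adjacency only if the pair is spoiled. This contradicts the choice of $F$. So the intact probes have distinct signatures, and Lemma 7 yields our last result.

**Theorem 4** *There is an absolute constant $C_2$ such that, for large $n$, $h\ge C_2\log\log n$ and $C_2\log n\le D\le n$, some graph with $n$ nodes and maximum degree at most $D$ requires cost $\Omega(nD)$ to become 2-anonymous for the ego $h$-signature, even with dummy nodes.*

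## 8 Conclusions

The two-step approach to degree anonymity extends to all rooted subgraph counts of bounded order, at a cost that is polynomially smaller than $nD$. For counts inside ego networks this can be done on the original node set, and we determined the exponent of the saving up to a factor $O(h^2)$. When $D$ exceeds a constant multiple of $\log n$, the order at which the worst-case cost reaches $\Omega(nD)$ lies between $\sqrt{\log\log n}$ and $\log\log n$, up to constants.

Two questions remain open. We do not know whether the dummy nodes of Theorem 1, which may outnumber the real nodes, can be avoided for the full signature at every value of $D$. We also do not know where the threshold lies within the range above.

Finally, Theorem 1 shows a limit of $k$-anonymity as a definition of privacy. Every requirement based on subgraph counts of bounded order can be met without changing a single relationship between real individuals. Such a requirement therefore cannot, by itself, protect against an adversary who is able to recognize and remove what was added.
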